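\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\WF}{\operatorname{WF}_A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opIm}{\operatorname{Im}}
\newcommand{\opRe}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Rigidity and control of coupled heat and wave systems on analytic convex domains: the role of constant width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
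We consider a wave equation in a bounded convex domain $\Omega\subset\R^d$, $d\ge2$, with analytic boundary, surrounded by a heat equation which is controlled from its outer boundary. The coupling at the interface is either the cascade of Davron, Marx and Lissy or one of the two transmission conditions studied by Zhang and Zuazua. In one dimension, very smooth states of these systems can be steered to rest. We prove that if $\Omega$ does not have constant width, then no nonzero state with analytic wave component can be steered to rest, in any time. Moreover, the control is determined by the initial state and the final state of the wave. If $\Omega$ has constant width $D$, this rigidity persists in time $T<D$, but it fails for $T>D$ when the heat layer is thin enough. The cascade can then be steered between any two states whose heat component is zero and whose wave coefficients decay at a given exponential rate, on which the allowed thickness depends. Finally, for a generic smooth convex domain of positive curvature, no nonzero finite combination of modes can be steered to rest.
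\end{abstract}

\section{Introduction}

This paper asks whether a wave can be brought to rest by acting on it through a diffusion, in dimension $d\ge2$. Let $\Omega$ and $\Omega'$ be smooth bounded connected open subsets of $\R^d$, with $\overline\Omega\subset\Omega'$ and $\Gamma:=\partial\Omega$ connected. Put $\mathcal O:=\Omega'\setminus\overline\Omega$, which is connected, and $\Gamma':=\partial\Omega'$. We write $\nu$ for the outer unit normal of $\Omega$ or $\Omega'$. The system is
\begin{equation}\label{eq:sys}
\left\lbrace\begin{array}{rcll}
z_t&=&\Delta z,& t>0,\ x\in\mathcal O,\\
\partial_\nu z&=&u,& t>0,\ x\in\Gamma',\\
w_{tt}&=&\Delta w,& t>0,\ x\in\Omega,
\end{array}\right.
\end{equation}
with control $u$. Our main example of coupling is the \textit{cascade}
\begin{equation}\label{eq:casc}
\partial_\nu z=0,\qquad \partial_\nu w=z\qquad\text{on }\Gamma.
\end{equation}
For $\Omega=(-1,1)$ and $\Omega'=(-2,2)$, the odd solutions of \eqref{eq:sys}--\eqref{eq:casc} give, up to a sign, the system of Davron, Marx and Lissy \cite{DML}, which is motivated by the control of earthquakes through fluid injection. Our arguments also cover the two \textit{transmission} conditions
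\begin{equation}\label{eq:trans}
z=\partial_t^m w,\qquad \partial_\nu z=\partial_\nu w\qquad\text{on }\Gamma,\qquad m=0\text{ or }m=1,
\end{equation}
which are the usual simplified models of fluid-structure interaction \cite{Zua,ZZ03,ZZ04,ZZ07}. Unless a coupling is specified, every statement holds for each of the three.

\subsection{Trajectories}

We denote the wave component by $\mathsf w=(w,w_t)$, the state by $\mathbf Z=(z,\mathsf w)$, and the state space by
\[
\mathcal X:=L^2(\mathcal O)\times H^1(\Omega)\times L^2(\Omega).
\]
We also put $\Sigma:=\R\times\Gamma$ and $\Omega_r:=\{x:\dist(x,\Omega)<r\}$. Analytic means real analytic.

\begin{Definition}\label{def:traj}
A solution on an open interval $I$ is a pair
\[
z\in L^2_{\rm loc}(I;H^1(\mathcal O)),\qquad w\in L^2_{\rm loc}(I;H^1(\Omega))\cap H^1_{\rm loc}(I;L^2(\Omega)),
\]
which satisfies the heat equation, the wave equation and the coupling conditions in the sense of distributions. The normal traces on $\Sigma$ are defined, for $\zeta\in C_c^\infty(I\times\Omega')$, by
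\[
\langle\partial_\nu z,\zeta\rangle=\int_I\!\int_{\mathcal O}(z\zeta_t-\nabla z\cdot\nabla\zeta),\qquad
\langle\partial_\nu w,\zeta\rangle=\int_I\!\int_{\Omega}(\nabla w\cdot\nabla\zeta-w_t\zeta_t).
\]
A trajectory on $[0,T]$ is a solution on $(0,T)$ such that $z\in L^2(0,T;H^1(\mathcal O))$ and $\mathbf Z\in C([0,T];\mathcal X)$. We then say that $\mathbf Z(0)$ can be steered to $\mathbf Z(T)$ in time $T$.
\end{Definition}

Two trajectories whose states match at a common endpoint can be concatenated. No condition is imposed on $\Gamma'$, so our negative results do not depend on how the control acts there. In our positive results the flux $u$ belongs to $L^2((0,T)\times\Gamma')$.

\subsection{Rigidity}

The question of control from the heat side was raised by Zuazua \cite{Zua}, and in dimension one it is well understood. For \eqref{eq:trans}, Zhang and Zuazua \cite{ZZ03,ZZ04} showed that null controllability fails in the energy space but holds, in time $T>2$, for very smooth data. The coefficient of the $k$-th wave mode has to decay like $e^{-c\sqrt{|k|}}$. Han, Yu and Zuazua \cite{HYZ} recently identified the exact space of controllable data for $m=1$, allowing degenerate coefficients, and settled the critical time. For the cascade, null controllability of very smooth data is \cite[Proposition 1.3]{DML}. See \cite{LPT} for internal couplings. All these works rest on inequalities of Ingham--M\"untz type. In higher dimension the decay of free solutions has been studied in depth, see \textit{e.g.} \cite{ZZ07}, but we know of no result on the states that can be steered to rest from the heat side.

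One could expect that a stronger decay of the coefficients is all that is needed when $d\ge2$, so that at least the eigenvectors are controllable. For most convex domains the opposite is true.

\begin{Definition}\label{def:rigid}
The system is rigid in time $T$ if the following holds. Whenever a trajectory on $[0,T]$ has $\mathbf Z=0$ at one endpoint, and $\mathsf w$ is analytic in the open set $\Omega$ at the other endpoint, the trajectory is identically zero.
\end{Definition}

Rigidity in time $T$ has the following consequences.
\begin{itemize}
\item No nonzero state with analytic wave component can be steered to $0$, or reached from $0$. This includes all finite combinations of generalized eigenvectors, and all states $(z^0,0,0)$ with $z^0\ne0$.
\item Two trajectories with the same initial state and the same final wave component coincide. Thus a wave that has been set in motion from rest cannot be stopped by time $T$.
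\end{itemize}

Recall that a convex set has \textit{constant width} if the distance between its two supporting hyperplanes with a given normal direction does not depend on that direction. The width is then equal to the diameter.

\begin{Theorem}\label{theo:rigid}
Let $d\ge2$, let $\Omega$ be convex with analytic boundary, and let $\Omega'$ be arbitrary.
\begin{itemize}
\item If $\Omega$ does not have constant width, the system is rigid in every time $T>0$.
\item If $\Omega$ has constant width $D$, the system is rigid in every time $T<D$.
\end{itemize}
\end{Theorem}

The first item applies to every ellipsoid that is not a ball. It holds although the control acts on the whole outer boundary and the heat acts on the whole boundary of the wave domain, so that the geometric control condition is satisfied. Convexity is used only to check a condition on billiard trajectories, which gives rigidity in general analytic domains (Theorem \ref{theo:ray}).

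The mechanism is the following. The heat component is analytic in space but not in time, so it can emit or absorb analytic singularities of the wave only at normal incidence. By unique continuation, at the instant when it starts to move it emits a singularity along \textit{every} normal ray. To stop the wave, all these rays must come back to $\Gamma$ orthogonally. Analytic singularities were used in control theory by Lebeau \cite{Leb}. Another situation where smooth data cannot be controlled, for a different reason, is the heat equation on a half-line \cite{MZ}.

Part of the conclusion survives without analyticity of $\Gamma$. Let $\mathfrak C$ be the set of smooth bounded convex domains with positive curvature, with the $C^\infty$ topology on support functions. It is a Baire space. By a \textit{finite combination of modes} we mean the state at $t=0$ of a solution on $\R$ which is an exponential polynomial in $t$.

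\begin{Theorem}\label{theo:generic}
Let $d\ge2$. For all $\Omega$ in a dense $G_\delta$ subset of $\mathfrak C$, all $\Omega'$ and all $T>0$, the only trajectory from $0$ to $0$ is zero, and no nonzero finite combination of modes can be steered to $0$.
\end{Theorem}

These obstructions are not caused by a lack of approximate controllability. The next statement is obtained by the method of \cite[Theorem 1.4]{DML}, and we include it for comparison. It shows that ``analytic'' cannot be replaced by ``smooth'' in Theorem \ref{theo:rigid}.

\begin{Proposition}\label{prop:dense}
Consider the cascade \eqref{eq:casc}, and let $T>2\max_{x\in\overline\Omega}\dist(x,\Gamma)$. The set of $\mathsf w^0\in C^\infty(\overline\Omega)^2$ such that $(0,\mathsf w^0)$ can be steered to $0$ in time $T$ by an $L^2$ control is dense in $H^1(\Omega)\times L^2(\Omega)$.
\end{Proposition}

\subsection{Controllability}

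There are many analytic bodies of constant width besides balls, for instance those with support function $1+\epsilon\theta_1^3$ for small $\epsilon\neq0$. Every such body is a true exception to rigidity. Let $(e_k)$ be an orthonormal basis of Neumann eigenfunctions in $\Omega$, with $-\Delta e_k=\mu_k^2e_k$ and $\mu_k\ge0$. For $\kappa>0$, let $\mathcal V_\kappa$ be the space of pairs $\mathsf w=(w^0,w^1)$ with
\[
\|\mathsf w\|_\kappa^2:=\sum_k e^{2\kappa\mu_k}\left(|\langle w^0,e_k\rangle|^2+|\langle w^1,e_k\rangle|^2\right)<\infty.
\]
We write $H^\infty$ for spaces of bounded holomorphic functions.

\begin{Theorem}\label{theo:control}
Let $d\ge2$ and let $\Omega$ be convex, with analytic boundary and constant width $D$.
\begin{enumerate}
\item For every complex neighborhood $\mathcal U$ of $\overline\Omega$ there is $\delta>0$ such that the following holds if $\overline{\Omega'}\subset\Omega_\delta$ and $T>D$. For every $\mathsf w^0\in H^\infty(\mathcal U)^2$ there is $z^0$ such that a smooth trajectory steers $(z^0,\mathsf w^0)$ to $0$ in time $T$. There are also nonzero smooth trajectories from $0$ to $0$ in time $T$.
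\item Consider the cascade \eqref{eq:casc}. For every $\kappa>0$ there is $\delta>0$ such that the following holds if $\overline{\Omega'}\subset\Omega_\delta$ and $T>D$. For all $\mathsf w^0,\mathsf w^T\in\mathcal V_\kappa$, a smooth control $u$ steers $(0,\mathsf w^0)$ to $(0,\mathsf w^T)$ in time $T$, with
\[
\|u\|_{L^2((0,T)\times\Gamma')}\le C\left(\|\mathsf w^0\|_\kappa+\|\mathsf w^T\|_\kappa\right)
\]
and $C$ independent of $\mathsf w^0,\mathsf w^T$.
\end{enumerate}
\end{Theorem}

By Theorem \ref{theo:rigid} the threshold $D$ is sharp. The two theorems give a geometric characterization.

\begin{Corollary}
Let $d\ge2$ and let $\Omega$ be convex with analytic boundary. The following are equivalent.
\begin{enumerate}
\item $\Omega$ has constant width.
\item For some $\Omega'$ and $T$, there is a nonzero trajectory from $0$ to $0$.
\item For some $\Omega'$ and $T$, some nonzero state with analytic wave component can be steered to $0$.
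\end{enumerate}
For the cascade, they are also equivalent to the following: for some $\Omega'$ and $T$, all the states $(0,e_k,0)$ and $(0,0,e_k)$ can be steered to $0$.
\end{Corollary}

An interval has constant width, and the time $2$ in \cite{DML} is the width of $(-1,1)$. The one-dimensional theory therefore belongs to the exceptional case.

\begin{Remark}
We do not treat the time $T=D$. We do not know whether the layer has to be thin in Theorem \ref{theo:control}. It need not be for the wave modes of a ball, or if the control may act inside $\mathcal O$ close to $\Gamma$ (Remark \ref{rem:thick}).
\end{Remark}

Section 2 follows analytic singularities through the interface and proves Theorems \ref{theo:rigid} and \ref{theo:generic}. Section 3 constructs the controls of Theorem \ref{theo:control}. Proposition \ref{prop:dense} is proved in Appendix \ref{app}.

\section{Analytic singularities of coupled heat and wave systems}

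To treat both endpoints of Definition \ref{def:rigid} at once, we allow time to be reversed. In this section the heat equation is $\varsigma z_t=\Delta z$ with $\varsigma=\pm1$, and the first condition of \eqref{eq:trans} is $z=(\varsigma\partial_t)^mw$. Put $\Box:=\partial_t^2-\Delta$ and $P:=\Delta+\varsigma\partial_t$. For a solution on $I$ and $\zeta\in C_c^\infty(I\times\Omega')$ we have Green's formulas
\begin{align}
\langle\partial_\nu w,\zeta\rangle-\langle w,\partial_\nu\zeta\rangle&=\int_I\!\int_\Omega w\,\Box\zeta,\label{eq:greenw}\\
\langle\partial_\nu z,\zeta\rangle-\langle z,\partial_\nu\zeta\rangle&=\int_I\!\int_{\mathcal O} z\,P\zeta,\label{eq:greenz}
\end{align}
where the brackets are bilinear pairings on $\Sigma$.

\subsection{The analytic wave front set}

We use the analytic wave front set $\WF$ and its calculus \cite[\S 8.4--8.5]{Hor}, together with the five facts below.

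Let $\rho=(y_0,\xi_0)\in T^*\R^n\setminus0$. An \textit{FBI phase} at $\rho$ is a function $\varphi(y,\alpha)$, with $\alpha=(\alpha_y,\alpha_\xi)$, which is analytic near $(y_0,\rho)$ and satisfies, for real arguments,
\[
\varphi(\alpha_y,\alpha)=0,\qquad d_y\varphi(\alpha_y,\alpha)=-\alpha_\xi,\qquad \opIm\varphi(y,\alpha)\ge c|y-\alpha_y|^2.
\]
An \textit{analytic symbol} is a sum $a=\sum_{0\le j\le\epsilon\lambda}a_j(y,\alpha)\lambda^{-j}$, where the $a_j$ are holomorphic on a fixed neighborhood of $(y_0,\rho)$, $|a_j|\le C^{j+1}j!$, and $\epsilon>0$ is small. It is \textit{elliptic} if $a_0(y_0,\rho)\ne0$. We call a quantity \textit{negligible} if it is $O(e^{-c\lambda})$ as $\lambda\to+\infty$ for some $c>0$, uniformly for real $\alpha$ near $\rho$. Equality up to a negligible term is written $\equiv$.

\begin{itemize}
\item[(F1)] \cite[\S 6]{Sjo}, \cite{Bony}. Let $f$ be a distribution, $\varphi$ any FBI phase at $\rho$, $a$ any elliptic analytic symbol, and $\chi$ a cutoff with small support, equal to $1$ near $y_0$. Then $\rho\notin\WF(f)$ if and only if $\langle f,\chi ae^{i\lambda\varphi}\rangle\equiv0$.
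\item[(F2)] \cite[Theorem 8.6.13]{Hor}. Let $|\theta|=1$ and let $J$ be a segment of $\R^{1+d}$ with direction $(1,\theta)$. If $J\times\{(-1,\theta)\}$ does not meet $\WF(\Box f)$, then it is either contained in $\WF(f)$ or disjoint from it.
\item[(F3)] \cite[Theorem 8.5.6]{Hor}. Let $g$ be real valued and analytic, with $dg(y_0)\ne0$. If $y_0\in\supp f$ and $g\le g(y_0)$ on $\supp f$ near $y_0$, then $(y_0,\pm dg(y_0))\in\WF(f)$.
\item[(F4)] \cite[Theorem 8.6.8]{Hor}. Let $X_1\subset X_2$ be open convex subsets of $\R^{1+d}$ such that every characteristic hyperplane of $\Box$ which meets $X_2$ also meets $X_1$. If $\Box f=0$ in $X_2$ and $f=0$ in $X_1$, then $f=0$ in $X_2$.
\item[(F5)] Let $z$ solve the heat equation in $I\times\mathcal O$. If $z$ and $\partial_\nu z$ vanish on $I\times\Gamma_0$, with $\Gamma_0\subset\partial\mathcal O$ open and nonempty, then $z=0$ in $I\times\mathcal O$. Indeed, the extension of $z$ by zero across $\Gamma_0$ solves the heat equation, hence is analytic in $x$, and $\mathcal O$ is connected.
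\end{itemize}

\subsection{Oblique reflection}

Transversal reflection of analytic singularities is classical for a single equation \cite{Sch}. We need to know that the heat equation on the other side cannot absorb a singularity, unless the incidence is normal.

\begin{Proposition}\label{prop:refl}
Let $(z,w)$ be a solution on $I$ and $Y_0=(t_0,x_0)\in I\times\Gamma$, with $\Gamma$ analytic near $x_0$. Let $\theta_\pm$ be unit vectors with the same tangential part $\theta'$ at $x_0$, such that
\[
\theta'\ne0,\qquad \theta_+\cdot\nu(x_0)=-\theta_-\cdot\nu(x_0)<0.
\]
If $\big(Y_0+s(1,\theta_+),(-1,\theta_+)\big)\notin\WF(w)$ for small $s>0$, then $\big(Y_0-s(1,\theta_-),(-1,\theta_-)\big)\notin\WF(w)$ for small $s>0$.
\end{Proposition}

\begin{proof}
Let $\rho\in T^*_{Y_0}\Sigma$ be the common restriction of the covectors $(-1,\theta_\pm)$. Let $\chi$ be a cutoff supported in $B(Y_0,2r)$ and equal to $1$ on $B(Y_0,r)$, with $r$ small.

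\step{1} We construct exact wave beams.

Since $\theta_+$ is transversal to $\Gamma$, every $\alpha\in T^*\Sigma$ near $\rho$ can be written as $\alpha=(Y,\tau(-1,\theta)|_{T_Y\Sigma})$ for a unique $(\tau,\theta)\in\R\times\Sph^{d-1}$ near $(1,\theta_+)$, which depends analytically on $\alpha$. In coordinates $(t,x)$ centered at $Y$, put $t_\pm=t\pm x\cdot\theta$, $x_\perp=x-(x\cdot\theta)\theta$, and
\[
S=t_--\frac{x_\perp\cdot x_\perp}{t_++i},\qquad A=(t_++i)^{-(d-1)/2},\qquad \Phi=\tau S+iS^2,\qquad v=Ae^{i\lambda\Phi}.
\]
These are solutions of Bateman type, as in \cite{KP}. With $\Box=4\partial_{t_+}\partial_{t_-}-\Delta_\perp$, one checks that
\[
4\partial_{t_+}S\,\partial_{t_-}S=\nabla_\perp S\cdot\nabla_\perp S,\qquad A\,\Box S+4\partial_{t_+}A=0,\qquad \Box A=0.
\]
Hence $\Box(AF(S))=0$ for every entire function $F$, and $\Box v=0$.

On the line $\Lambda_\alpha=Y+\R(1,\theta)$ we have $\Phi=0$ and $d\Phi=\tau(1,-\theta)$. Near $Y$ we have $\opIm S\asymp|x_\perp|^2$ and $\opRe S=t_-+O(|x_\perp|^2)$, so that
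\begin{equation}\label{eq:imphi}
\opIm\Phi=\tau\opIm S+(\opRe S)^2-(\opIm S)^2\ge c\,\dist(\cdot,\Lambda_\alpha)^2\qquad\text{on }\supp\chi.
\end{equation}
As $\Lambda_\alpha$ is transversal to $\Sigma$, the restriction $\Phi|_\Sigma$ is an FBI phase at $\rho$.

\step{2} We show that
\begin{equation}\label{eq:relw}
\langle\partial_\nu w,\chi v\rangle\equiv\langle w,\chi\partial_\nu v\rangle.
\end{equation}

Keep the coordinates centered at $Y$, take $s=r/2$, and set
\[
H(t)=\sqrt{\lambda/\pi}\int_t^\infty e^{-\lambda(t'-s)^2}dt'.
\]
We apply \eqref{eq:greenw} to $\zeta=\chi Hv$. The points of $\Lambda_\rho$ lying in $\supp d\chi\cap(\R\times\overline\Omega)$ have $t\ge r/\sqrt2>s$, so $H$ and its derivatives are negligible near them. On the rest of that set, $v$ and its derivatives are negligible by \eqref{eq:imphi}. All terms containing a derivative of $\chi$ can thus be dropped. Similarly, $\Lambda_\rho$ meets $\Sigma\cap\supp\chi$ only at $Y_0$, near which $1-H$ is negligible, so $H$ can be replaced by $1$ in the boundary terms. It remains to prove that $\iint_\Omega\chi w\,\Box(Hv)\equiv0$. We compute
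\[
\Box(Hv)=2H'v_t+H''v=-\frac{2\lambda^{3/2}}{\sqrt\pi}\Big[\big(i\Phi_t-(t-s)\big)A+\lambda^{-1}A_t\Big]e^{i\lambda(\Phi+i(t-s)^2)}.
\]
Now let $s$ vary near $r/2$, introduce a parameter $\sigma$ near $0$, and consider the phase
\[
\tilde\Phi=\Phi+i(t-s)^2-\sigma(t-s).
\]
At $Y_s:=Y+s(1,\theta)$ it vanishes and satisfies $-d\tilde\Phi=(\sigma-\tau,\tau\theta)$. Moreover $\opIm\tilde\Phi\ge c|\cdot-Y_s|^2$ on $\supp\chi$. By transversality, the map $(\alpha,s,\sigma)\mapsto(Y_s,(\sigma-\tau,\tau\theta))$ is a local analytic diffeomorphism into $T^*\R^{1+d}$. Thus $\tilde\Phi$ is an FBI phase at the interior point $(Y_0+\frac r2(1,\theta_+),(-1,\theta_+))$, and the symbol in square brackets is elliptic there. This point is not in $\WF(w)$ by hypothesis. Using (F1) and taking $\sigma=0$, we obtain \eqref{eq:relw}.

\step{3} We derive a similar relation for the heat component.

At $(Y_0,\rho)$ the tangential gradient of $\Phi$ on $\Gamma$ is $-\theta'\neq0$. The Cauchy--Kovalevskaya theorem, with $t$ and $\alpha$ as parameters, therefore gives an analytic function $\Psi$ near $(Y_0,\rho)$ with
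\[
\nabla_x\Psi\cdot\nabla_x\Psi=0,\qquad \Psi|_\Sigma=\Phi|_\Sigma,\qquad \partial_\nu\Psi(Y_0,\rho)=i|\theta'|.
\]
For $y\in\Gamma$ and small $n\ge0$ it satisfies
\begin{equation}\label{eq:impsi}
\opIm\Psi(t,y+n\nu(y))\ge c|(t,y)-Y|^2+cn.
\end{equation}
Put $\mathcal L=2\nabla_x\Psi\cdot\nabla_x+(P\Psi)$, so that $P(be^{i\lambda\Psi})=(i\lambda\mathcal Lb+Pb)e^{i\lambda\Psi}$. Define $b_0,b_1,\dots$ by
\[
\mathcal Lb_0=0,\quad b_0|_\Sigma=A|_\Sigma,\qquad\qquad \mathcal Lb_{j+1}=iPb_j,\quad b_{j+1}|_\Sigma=0.
\]
This is the analytic WKB construction of \cite[\S 9]{Sjo}, and the estimate we need is short. Choose holomorphic coordinates $(\mathsf n,\mathsf y)$ centered at $(Y_0,\rho)$, with $\mathsf y$ including $t$ and $\alpha$, in which $\Sigma=\{\mathsf n=0\}$ and $2\nabla_x\Psi\cdot\nabla_x=\partial_{\mathsf n}$. The functions $c_j=b_j/b_0$ satisfy $\partial_{\mathsf n}c_{j+1}=Qc_j$ for a fixed operator $Q$ of order two. Work on the set where $\varrho:=\varrho_0-|\mathsf n|-|\mathsf y|>0$, with $\varrho_0$ small. If $|c_j|\le M\varrho^{-j}$, Cauchy's inequalities on balls of radius $\varrho/(2j+4)$ give $|Qc_j|\le C(j+2)^2M\varrho^{-j-2}$. Integration in $\mathsf n$ then gives $|c_{j+1}|\le C'(j+1)M\varrho^{-j-1}$. Hence $|b_j|\le C^{j+1}j!$ on a fixed smaller neighborhood.

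Let $b=\sum_{j\le N}b_j\lambda^{-j}$ with $N=\lfloor\epsilon\lambda\rfloor$, and $q=be^{i\lambda\Psi}$. Then $q=v$ on $\Sigma$, and $Pq=\lambda^{-N}(Pb_N)e^{i\lambda\Psi}$. By \eqref{eq:impsi}, for small $\epsilon$ and $r$ the function $P(\chi q)$ is negligible on $\R\times\mathcal O$. Formula \eqref{eq:greenz} gives
\begin{equation}\label{eq:relz}
\langle\partial_\nu z,\chi v\rangle\equiv\langle z,\chi\partial_\nu q\rangle.
\end{equation}

\step{4} We show that $\rho\notin\WF(w|_\Sigma)\cup\WF(\partial_\nu w)$.

On $\Sigma$, each of $v$, $\lambda^{-1}\partial_\nu v$ and $\lambda^{-1}\partial_\nu q$ is, up to a negligible term, the product of $e^{i\lambda\Phi}$ and an elliptic analytic symbol. So (F1) applies to each of the pairings in \eqref{eq:relw} and \eqref{eq:relz}. In particular, \eqref{eq:relw} shows that $\rho$ belongs either to both of $\WF(w|_\Sigma)$ and $\WF(\partial_\nu w)$, or to neither.

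For the cascade, the left-hand side of \eqref{eq:relz} is zero. Hence $\rho\notin\WF(z|_\Sigma)=\WF(\partial_\nu w)$.

For \eqref{eq:trans}, we subtract \eqref{eq:relz} from \eqref{eq:relw} and find
\[
\big\langle w,\chi\big(\partial_\nu v-(-\varsigma\partial_t)^m\partial_\nu q\big)\big\rangle\equiv0.
\]
At $(Y_0,\rho)$, the leading term of the symbol is $i\lambda A(-\theta_+\cdot\nu-i|\theta'|)$ if $m=0$, and $-i\varsigma\lambda^2A|\theta'|$ if $m=1$. Neither vanishes, so $\rho\notin\WF(w|_\Sigma)$ by (F1).

\step{5} We conclude.

Let $\tilde w$ be the extension of $w$ by zero outside $\Omega$. By \eqref{eq:greenw}, in normal coordinates $\Box\tilde w$ is an analytic multiple of $\partial_\nu w\otimes\delta_0(n)+w|_\Sigma\otimes\delta_0'(n)$. By Step 4, $(Y_0,(-1,\theta_-))\notin\WF(\Box\tilde w)$. Near $Y_0$, the line $Y_0+s(1,\theta_-)$ meets $\Sigma$ only for $s=0$, and for $s>0$ it lies outside the support of $\tilde w$. The result follows from (F2).
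\end{proof}

\subsection{A sufficient condition for rigidity}

\begin{Definition}
An escaping ray of length $L$ is a unit speed billiard trajectory $\gamma:[0,L]\to\overline\Omega$ which leaves $\Gamma$ orthogonally at time $0$, ends at a point of $\Omega$, and has finitely many reflections, none of which is tangential or orthogonal.
\end{Definition}

\begin{Theorem}\label{theo:ray}
Assume that $\Gamma$ is analytic, $\Omega$ being not necessarily convex. If there is an escaping ray of length $L$ for every $L\in(0,T]$, then the system is rigid in time $T$.
\end{Theorem}

\begin{proof}
Reversing time if necessary, we consider a trajectory with $\mathbf Z(0)=0$ and $\mathsf w(T)$ analytic in $\Omega$. We extend it by zero to $t<0$, and put
\[
t_0:=\sup\{t\le T:\ z=0\text{ on }(-\infty,t)\times\mathcal O\}\in[0,T].
\]
For $t<t_0$, each coupling gives $\partial_\nu w=0$, hence $w=0$ by uniqueness for the Neumann problem. So it is enough to prove that $t_0=T$. Suppose that $t_0<T$. Finite speed of propagation gives
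\begin{equation}\label{eq:front}
w=0\qquad\text{on }\{t<t_0+\dist(x,\Gamma)\}.
\end{equation}
Let $\gamma$ be an escaping ray of length $L=T-t_0$. Put $x_0=\gamma(0)$ and $x_1=\gamma(s)$, where $s\in(0,L)$ is so small that $\dist(\cdot,\Gamma)$ is analytic near $x_1$, with value $s$ and gradient $\dot\gamma(s)$ at $x_1$.

We claim that $(t_0+s,x_1)\in\supp w$. If not, by \eqref{eq:front} there is a small $\epsilon>0$ such that $w=0$ on $(-\infty,t_1)\times B(x_1,\epsilon)$, where $t_1:=t_0+s+2\epsilon<T$. Let $V\subset\Omega$ be any open convex set containing $x_1$, and put
\[
X_2=\{(t,x):x\in V,\ t+|x-x_1|<t_1\},\qquad X_1=X_2\cap\{|x-x_1|<\epsilon\}.
\]
A characteristic hyperplane through $(t,x)\in X_2$ meets the line $\R\times\{x_1\}$ at a time not larger than $t+|x-x_1|$. So (F4) gives $w=0$ in $X_2$. For small $\epsilon$, the segment $[x_1,x]$ lies in $\Omega$ for every $x\in\Omega\cap B(x_0,\epsilon)$, and we may take for $V$ a neighborhood of it. It follows that
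\[
w=0\qquad\text{on }(-\infty,t_0+\epsilon)\times(\Omega\cap B(x_0,\epsilon)).
\]
Both traces of $w$ then vanish on $(-\infty,t_0+\epsilon)\times(\Gamma\cap B(x_0,\epsilon))$. For each coupling, so do both traces of $z$. By (F5), $z=0$ for $t<t_0+\epsilon$. This contradicts the definition of $t_0$ and proves the claim.

From the claim, \eqref{eq:front} and (F3) with $g=\dist(x,\Gamma)-t$, we get
\begin{equation}\label{eq:sing}
\big((t_0+s,\gamma(s)),(-1,\dot\gamma(s))\big)\in\WF(w)
\end{equation}
for small $s>0$. By (F2) this property extends along each straight part of $\gamma$, and by Proposition \ref{prop:refl} it survives each reflection. So \eqref{eq:sing} holds for $s<L$ arbitrarily close to $L$. On the other hand, $\mathsf w(T)$ is analytic near $\gamma(L)\in\Omega$. By the Cauchy--Kovalevskaya theorem and local uniqueness for the wave equation, $w$ is analytic near $(T,\gamma(L))$. This is a contradiction.
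\end{proof}

\subsection{Applications to convex domains}

\begin{proof}[Proof of Theorem \ref{theo:rigid}]
Let $D$ be the diameter of $\Omega$. For $x\in\Gamma$, consider the billiard trajectory leaving $x$ in the direction $-\nu(x)$. A line which meets the open convex set $\Omega$ crosses $\Gamma$ transversally at two points. Therefore, for every $k\ge1$, the $k$-th point of impact $x_k$, the incoming direction $\theta_k$ and the length $L_k$ traveled up to $x_k$ are analytic functions of $x\in\Gamma$. In the first variation of length, the term at $x$ vanishes by orthogonality and the intermediate terms vanish by the law of reflection. Thus
\[
dL_k=\theta_k\cdot dx_k.
\]
In particular, the $k$-th impact is not orthogonal if $dL_k(x)\ne0$.

Let $x_*$ be an endpoint of a diameter. A diameter is orthogonal to $\Gamma$ at both ends, so $L_k(x_*)=kD$. Suppose that some $L_k$ is constant. It equals $kD$, and since each chord has length at most $D$ we get $L_1\equiv D$ on $\Gamma$. The width in the direction $\nu(x)$ is then $D$ for every $x$, so $\Omega$ has constant width.

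Assume now that $\Omega$ does not have constant width, and let $L>0$. The functions $L_k$ are nonconstant and analytic on the connected manifold $\Gamma$. Hence the closed sets $\{dL_k=0\}$ and $\{L_k=L\}$ are nowhere dense. Choose $N$ with $ND>L$, so that $L_N>L$ near $x_*$. Any point near $x_*$ which avoids these sets for $k\le N$ is the origin of an escaping ray of length $L$. Theorem \ref{theo:ray} applies for every $T$.

Finally, assume that $\Omega$ has constant width. If $x,x'\in\Gamma$ have opposite normals, then $(x-x')\cdot\nu(x)=D\ge|x-x'|$, whence
\begin{equation}\label{eq:double}
x'=x-D\nu(x).
\end{equation}
So every normal segment of length $L<D$ is an escaping ray, and Theorem \ref{theo:ray} applies for $T<D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:generic}]
Fix the coupling. For $n\ge1$, let $\mathfrak F_n$ be the set of $\Omega\in\mathfrak C$ for which, with $\Omega'=\Omega_{1/n}$, there is a solution on $\R$ supported in $0\le t\le n$ such that
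\[
\|w\|_{L^2(\R\times\Omega)}=1,\qquad \|w\|_{H^1(\R\times\Omega)}+\|z\|_{L^2(\R;H^1(\mathcal O))}\le n.
\]

We first check that $\mathfrak F_n$ is closed. Let $\Omega^j\in\mathfrak F_n$ converge to $\Omega\in\mathfrak C$, and let $X^j,X$ be the inverse Gauss maps. The maps $X(\theta)+r\theta\mapsto X^j(\theta)+r\theta$, glued to the identity inside $\Omega$ by a cutoff, tend to the identity in $C^\infty$. For large $j$ they are diffeomorphisms sending $\Omega$ onto $\Omega^j$ and $\Omega_{1/n}$ onto $\Omega^j_{1/n}$. We pull the solutions back and extract a weakly convergent subsequence. The coefficients of the weak formulation converge uniformly and the Dirichlet traces converge weakly, so the limit is a solution for $\Omega$. It satisfies the same bound, and $\|w\|_{L^2}=1$ by Rellich's theorem.

Convolution in time turns a solution as above into a nonzero trajectory from $0$ to $0$. By Theorem \ref{theo:rigid}, $\mathfrak F_n$ contains no analytic domain of nonconstant width. Such domains are dense in $\mathfrak C$: truncate the expansion of the support function in spherical harmonics, and add a small harmonic of degree two if necessary. Hence the complement of $\bigcup_n\mathfrak F_n$ is a dense $G_\delta$. Let $\Omega$ belong to it.

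A nonzero trajectory from $0$ to $0$ has $w\ne0$ by (F5). After extension by zero and normalization, it would put $\Omega$ in $\mathfrak F_n$ for large $n$. This proves the first assertion.

Suppose next that a finite combination of modes is steered to $0$. We concatenate the exponential polynomial for $t<0$, the trajectory on $[0,T]$, and zero for $t>T$. Let $\mathbf Z_\epsilon$ be a mollification in time of the result. There is a nonzero polynomial $p$ such that the solution $p(\partial_t)\mathbf Z_\epsilon$ has compact support in time. It vanishes by the first assertion. So $\mathbf Z_\epsilon$ solves a linear ordinary differential equation and is zero for large $t$, hence for all $t$. Letting $\epsilon\to0$, we find that the initial state is zero.
\end{proof}

\section{Control of bodies of constant width}

In this section $\Omega$ is convex with analytic boundary and constant width $D$, and $0\in\Omega$. We first build the wave by cutting off plane waves, in the spirit of Littman \cite{Lit}. We then recover the heat component from its Cauchy data on $\Gamma$, as in \cite{GL,MRR}. The second step needs data that are analytic along $\Gamma$, although the cutoff is not analytic. Constant width provides exactly this (Lemma \ref{lem:width}).

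\subsection{The lateral Cauchy problem}

\begin{Lemma}\label{lem:lateral}
For every neighborhood $\mathcal N$ of $\Gamma$ in its complexification, there is $\delta>0$ with the following property. Let $I$ be an open interval and let $f_0,f_1\in C^\infty(I;H^\infty(\mathcal N))$ satisfy, for some $M$ and $R$,
\begin{equation}\label{eq:gevrey}
\sup_{I\times\mathcal N}|\partial_t^jf_i|\le MR^jj!^{3/2},\qquad j\ge0,\quad i=0,1.
\end{equation}
Then the heat equation has a smooth solution $z$ on $I\times\{\dist(x,\Gamma)<\delta\}$ with $z=f_0$ and $\partial_\nu z=f_1$ on $\Gamma$, and $|\nabla z|\le C(R,\mathcal N)M$. It vanishes on every open time interval where $f_0=f_1=0$.
\end{Lemma}

\begin{proof}
Introduce a new variable $\sigma$ and put
\[
F_i(t;\sigma,y)=\sum_{j\ge0}\partial_t^jf_i(t,y)\frac{\sigma^{2j}}{(2j)!}.
\]
By \eqref{eq:gevrey}, $F_i$ is a smooth function of $t$ with values in $\mathcal H:=H^\infty(\{|\sigma|<1\}\times\mathcal N)$, of norm at most $C(R)M$, and $\partial_tF_i=\partial_\sigma^2F_i$. The hypersurface $\R_\sigma\times\Gamma$ is noncharacteristic for $\partial_\sigma^2-\Delta$. The linear Cauchy--Kovalevskaya theorem \cite[Theorem 9.4.5]{Hor} gives a bounded linear operator which sends Cauchy data in $\mathcal H^2$ to the solution of $\partial_\sigma^2Z=\Delta Z$, holomorphic and bounded on a fixed connected neighborhood of $\{0\}\times\Gamma$. Apply it to $(F_0(t),F_1(t))$. The function $\partial_tZ-\partial_\sigma^2Z$ solves the same equation with zero Cauchy data, so it vanishes. Thus $\partial_tZ=\Delta Z$, and $z=Z|_{\sigma=0}$ has the required properties.
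\end{proof}

\subsection{Plane waves}

By \eqref{eq:double}, for every $x\in\Gamma$ the domain $\Omega$ lies in the ball of radius $D$ centered at $x-D\nu(x)$. The principal curvatures are therefore at least $1/D$, and the Gauss map has an analytic inverse $X:\Sph^{d-1}\to\Gamma$. The support function $h(\theta)=X(\theta)\cdot\theta$ is analytic, and $h(\theta)+h(-\theta)=D$. For $x\in\overline\Omega$ we put
\[
\ell(x,\theta):=h(\theta)-x\cdot\theta\in[0,D],\qquad\text{so that}\qquad \ell(x,-\theta)=D-\ell(x,\theta).
\]

\begin{Lemma}\label{lem:width}
Every point of $\Gamma$ has a neighborhood $\Gamma_0$ in $\Gamma$ for which there are analytic maps $\Theta$ and $J$ on $\Gamma_0\times[0,\pi]\times\Sph^{d-2}$, with values in $\Sph^{d-1}$ and $\R$, such that for all continuous $F$ and all $x\in\Gamma_0$,
\[
\int_{\Sph^{d-1}}F(\ell(x,\theta),\theta)\,d\theta=\int_0^\pi\!\!\int_{\Sph^{d-2}}F\Big(D\sin^2\frac\beta2,\Theta(x,\beta,\omega)\Big)J(x,\beta,\omega)\,d\omega\,d\beta.
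\]
\end{Lemma}

The point is that on the right-hand side the first argument of $F$ does not depend on $x$.

\begin{proof}
Choose isometries $E(x):\R^{d-1}\to T_x\Gamma$ which depend analytically on $x\in\Gamma_0$. Write $\theta=\cos\phi\,\nu(x)+\sin\phi\,E(x)\omega$ and $k(x,\phi,\omega)=\ell(x,\theta)$. Then
\[
k_\phi=(X(\theta)-x)\cdot\theta_\phi,\qquad k_{\phi\phi}+k=dX(\theta_\phi)\cdot\theta_\phi>0,
\]
and $k=k_\phi=0$ at $\phi=0$. So $k$ has a zero of order exactly two at $\phi=0$, and
\[
k_\phi(\phi)=\int_0^\phi\cos(\phi-s)\,(k_{\phi\phi}+k)(s)\,ds>0,\qquad 0<\phi\le\pi/2.
\]
Constant width gives $k(x,\pi-\phi,-\omega)=D-k(x,\phi,\omega)$. Hence $k_\phi>0$ on $(0,\pi)$, and $D-k$ has a zero of order exactly two at $\phi=\pi$. The functions $\sqrt{k/D}$ and $\sqrt{1-k/D}$ are therefore analytic in all variables up to $\phi=0$ and $\phi=\pi$, with a simple zero at $0$ and at $\pi$ respectively. They are equal to $\sin(\beta/2)$ and $\cos(\beta/2)$ for an analytic function $\beta(x,\phi,\omega)$, which goes from $0$ to $\pi$ with $\beta_\phi>0$ on $[0,\pi]$. We take $\beta$ as a new variable in place of $\phi$, which gives the formula with $J=(\sin\phi)^{d-2}\partial_\beta\phi$.
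\end{proof}

The following standard observation will make radii of analyticity independent of the data.

\begin{Lemma}\label{lem:baire}
Let $K$ be a connected compact subset of an analytic manifold, equal to the closure of its interior $K^\circ$. Let $\mathcal T$ be a continuous linear map from a Banach space to $\mathcal D'(K^\circ)$, such that every $\mathcal Tf$ extends analytically to a neighborhood of $K$. Then $\mathcal T$ is bounded with values in $H^\infty(\mathcal K)$, for some complex neighborhood $\mathcal K$ of $K$.
\end{Lemma}

\begin{proof}
Let $(\mathcal K_n)$ be a decreasing basis of connected complex neighborhoods of $K$. The set of $f$ such that $\mathcal Tf$ has a holomorphic extension to $\mathcal K_n$ bounded by $n$ is convex and symmetric, and it is closed by Montel's theorem. These sets cover the space. By Baire's theorem one of them is a neighborhood of $0$.
\end{proof}

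\begin{Lemma}\label{lem:plane}
Let $\mathcal U$ be a complex neighborhood of $\overline\Omega$, and put
\[
K:=\{(p,\theta)\in\R\times\Sph^{d-1}:-h(\theta)\le p\le h(-\theta)\}.
\]
There are a complex neighborhood $\mathcal K$ of $K$ and a bounded linear map $\mathsf w^0\mapsto G$ from $H^\infty(\mathcal U)^2$ to $H^\infty(\mathcal K)$ such that the wave $\int_{\Sph^{d-1}}G(t-x\cdot\theta,\theta)\,d\theta$ has Cauchy data $\mathsf w^0$ on $\{0\}\times\overline\Omega$.
\end{Lemma}

\begin{proof}
Choose $r>0$ with $\overline{\Omega_r}\subset\mathcal U$. For $f\in H^\infty(\mathcal U)$ put $\tilde f=\mathbf 1_{\Omega_r}f$. Fourier inversion in polar coordinates gives, in the sense of distributions,
\[
\tilde f(x)=\int_{\Sph^{d-1}}F(-x\cdot\theta,\theta)\,d\theta,\qquad F(p,\theta)=\int\mathsf k(p+y\cdot\theta)\tilde f(y)\,dy,
\]
where $\mathsf k(p)=\frac12(2\pi)^{-d}\int_\R|\sigma|^{d-1}e^{i\sigma p}d\sigma$. The distribution $\mathsf k$ is even, and it is homogeneous, hence analytic away from $0$. In particular $F(-p,-\theta)=F(p,\theta)$.

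The analytic wave front set of the kernel $\mathsf k(p+y\cdot\theta)$ lies in the conormal bundle of $\{p+y\cdot\theta=0\}$. The $p$ and $y$ components of its covectors are $\sigma$ and $\sigma\theta$, with $\sigma\ne0$. The set $\WF(\tilde f)$ lies in the conormal bundle of the analytic hypersurface $\partial\Omega_r$. By the composition rule \cite[Theorem 8.5.5]{Hor}, $F$ is analytic at $(p,\theta)$ unless the hyperplane $\{y\cdot\theta=-p\}$ is tangent to $\partial\Omega_r$, that is, unless $p=-h(\theta)-r$ or $p=h(-\theta)+r$. So $F$ is analytic near $K$, and Lemma \ref{lem:baire} applies to $f\mapsto F$.

Let $F_0,F_1$ correspond to the two components of $\mathsf w^0$, and set
\[
G(p,\theta)=F_0(p,\theta)+\int_0^pF_1(p',\theta)\,dp'.
\]
The second term and $\partial_pF_0$ are odd in $(p,\theta)$, so they contribute nothing to the integrals at $t=0$. The Cauchy data are therefore $\mathsf w^0$.
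\end{proof}

\subsection{Construction of the controls}

\begin{proof}[Proof of Theorem \ref{theo:control}]
\underline{Step 1:} We construct a wave which starts from $\mathsf w^0\in H^\infty(\mathcal U)^2$ and stops before time $T$.

Let $G$ be given by Lemma \ref{lem:plane}, and put $\tilde G(s,\theta)=G(s+h(-\theta),\theta)$. This function is holomorphic and bounded on a neighborhood of $[-D-\epsilon_0,\epsilon_0]\times\Sph^{d-1}$, where $\epsilon_0>0$ and the neighborhood depend only on $\Omega$ and $\mathcal U$. Fix $0<\epsilon<\min(\epsilon_0,T-D)$. Let $\eta$ be a Gevrey function of order $3/2$, equal to $1$ on $(-\infty,\epsilon/2]$ and to $0$ on $[\epsilon,\infty)$. For $t>-\epsilon$ and $x\in\overline\Omega$, define
\begin{equation}\label{eq:wave}
w(t,x)=\int_{\Sph^{d-1}}\eta\big(t+\ell(x,\theta)-D\big)\,\tilde G\big(t+\ell(x,\theta)-D,\theta\big)\,d\theta.
\end{equation}
Since $t+\ell-D=t-x\cdot\theta-h(-\theta)$, this is a smooth superposition of plane waves, and $\Box w=0$. Recall that $0\le\ell\le D$. For $t<\epsilon/2$ the cutoff equals $1$, so $w$ is analytic there and $\mathsf w(0)=\mathsf w^0$. For $t\ge D+\epsilon$ we have $w=0$.

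\step{2} We construct the heat component and prove the first item.

By Lemma \ref{lem:width}, for $x\in\Gamma_0$,
\[
w(t,x)=\int_0^\pi\!\!\int_{\Sph^{d-2}}\eta\Big(t-D\cos^2\frac\beta2\Big)\,\tilde G\Big(t-D\cos^2\frac\beta2,\Theta(x,\beta,\omega)\Big)J(x,\beta,\omega)\,d\omega\,d\beta.
\]
The same formula holds for $w_t$ with $\partial_s(\eta\tilde G)$ in place of $\eta\tilde G$, and for $\partial_\nu w$ with the further factor $-\nu(x)\cdot\Theta$. The variable $x$ does not occur in $\eta$. We cover $\Gamma$ by finitely many sets $\Gamma_0$ and deduce that the three traces extend holomorphically in $x$ to a neighborhood $\mathcal N$ of $\Gamma$, which depends only on $\Omega$ and $\mathcal U$. By Leibniz's rule they satisfy \eqref{eq:gevrey}, with $M\le C\|\mathsf w^0\|_{H^\infty(\mathcal U)^2}$ and with $C,R$ independent of $\mathsf w^0$.

Let $\delta$ be given by Lemma \ref{lem:lateral}. We apply that lemma with $(f_0,f_1)=(\partial_\nu w,0)$ for \eqref{eq:casc}, and with $(f_0,f_1)=(\partial_t^mw,\partial_\nu w)$ for \eqref{eq:trans}. If $\overline{\Omega'}\subset\Omega_\delta$, we obtain a smooth trajectory which vanishes for $t>D+\epsilon$, with control $u=\partial_\nu z|_{\Gamma'}$.

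For a nonzero trajectory from $0$ to $0$, take instead $\tilde G=1$ in \eqref{eq:wave}, and let $\eta\ge0$ be a nonzero Gevrey function of order $3/2$ with compact support in $(0,\epsilon)$.

\step{3} We prove the second item.

Let $f=\sum f_ke_k$ be one of the two components of $\mathsf w^0\in\mathcal V_\kappa$. The function $\sum f_k\cosh(\mu_k\sigma)e_k(x)$ is harmonic in $(-\kappa,\kappa)\times\Omega$, smooth up to $\Gamma$, and satisfies the Neumann condition there. By analytic regularity for elliptic boundary problems \cite[Chapter 8, \S 1]{LM}, it is analytic up to $\Gamma$. So $f$ is analytic near $\overline\Omega$. By Lemma \ref{lem:baire}, $\mathcal V_\kappa$ embeds continuously in $H^\infty(\mathcal U)^2$ for some $\mathcal U$, and we take the corresponding $\delta$.

Let $w$ be the wave of Step 1. Since $\partial_\nu\Delta^jf=0$ on $\Gamma$ for all $j$, all time derivatives of $\partial_\nu w$ vanish at $t=0$. By analyticity, $\partial_\nu w=0$ for $|t|<\epsilon/2$. Reversing time in the same construction, we get a second wave which vanishes near $t=0$, has state $\mathsf w^T$ at time $T$, and has zero Neumann trace near $t=T$. The Neumann trace $f_0$ of the sum satisfies \eqref{eq:gevrey} on a neighborhood of $[0,T]$, with $M\le C(\|\mathsf w^0\|_\kappa+\|\mathsf w^T\|_\kappa)$, and it vanishes near $0$ and $T$. Lemma \ref{lem:lateral} with data $(f_0,0)$ gives a heat component with $z(0)=z(T)=0$, and the bound on $u$.
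\end{proof}

\begin{Remark}\label{rem:thick}
The restriction on $\Omega'$ can be removed in two cases.
\begin{itemize}
\item For arbitrary $\Omega'$, multiply the above $z$ by a cutoff in $x$ which equals $1$ near $\Gamma$ and is supported close to $\Gamma$. The conclusions of Theorem \ref{theo:control} then hold with a distributed control, supported in a shell of $\mathcal O$ close to $\Gamma$ and disjoint from it.
\item Consider the cascade with $\Omega$ a ball centered at $0$. The free wave modes are given by $G=e^{\pm i\mu_kp}\mathcal Y(\theta)$, with $\mathcal Y$ a spherical harmonic, and by $G=1$ and $G=p$. By the Funk--Hecke formula, the Neumann trace of \eqref{eq:wave} is $g(t)\mathcal Y(x/|x|)$, with $g$ Gevrey of order $3/2$. Let $\sum_jc_j(x)s^j$ be the solution of $\Delta Z=sZ$ outside $\Omega$ with Cauchy data $(\mathcal Y,0)$. It is obtained from a radial differential equation and is $O(e^{C\sqrt{|s|}})$ on bounded sets, so $|c_j|\le C^{j+1}/(2j)!$ there. Hence $z=\sum_jg^{(j)}(t)c_j(x)$ solves the heat equation everywhere outside $\Omega$. Finite combinations of wave modes can thus be steered to $0$ in any time $T>D$, for every $\Omega'$.
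\end{itemize}
\end{Remark}

\appendix
\section{Proof of Proposition \ref{prop:dense}}\label{app}

Let $\mathcal Z_T$ be the space of solutions of the heat equation on $\R\times\mathcal O$ which are supported in $0\le t\le T$ and satisfy $\partial_\nu z=0$ on $\Gamma$ and $\partial_\nu z=u\in L^2$ on $\Gamma'$. By parabolic regularity, their traces on $\Sigma$ are smooth. To $z\in\mathcal Z_T$ we associate the smooth wave with $\partial_\nu w=z$ which vanishes for $t\ge T$. The state $(0,\mathsf w(0))$ is steered to $0$, and we show that these $\mathsf w(0)$ are dense.

If not, there is a nonzero solution $\psi$ of the homogeneous Neumann wave equation, with data in $L^2(\Omega)\times H^1(\Omega)'$, such that $\langle\psi_t(0),w(0)\rangle=\langle\psi(0),w_t(0)\rangle$ for all $z\in\mathcal Z_T$. Fix $T'$ with $2\max\dist(\cdot,\Gamma)<T'<T$. For $0\le s\le T-T'$, a delay by $s$ maps $\mathcal Z_{T'}$ into $\mathcal Z_T$, so $\psi(\cdot+s)$ satisfies the same relation for all $z\in\mathcal Z_{T'}$. Averaging in $s$ against a mollifier, we may assume that $\psi$ is smooth. Green's formula then gives
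\[
\int_0^{T'}\!\!\int_\Gamma z\psi=0,\qquad z\in\mathcal Z_{T'}.
\]

Let $\varphi$ solve $-\varphi_t=\Delta\varphi$ in $\mathcal O$, with $\partial_\nu\varphi=\psi$ on $\Gamma$, $\partial_\nu\varphi=0$ on $\Gamma'$ and $\varphi(T')=0$. By Green's formula, $\varphi|_{\Gamma'}$ annihilates the kernel of the input map $u\mapsto z(T')$ of the heat equation. It therefore lies in the closure of the range of the transposed map. In other words, it is the limit in $L^2((0,T')\times\Gamma')$ of the traces of solutions $\varphi_j$ of the backward heat equation with homogeneous Neumann conditions.

The heat equation is null controllable from $\Gamma'$ in any time \cite{FI}, so that
\[
\|(\varphi_j-\varphi_k)(s)\|_{L^2(\mathcal O)}\le C_s\|\varphi_j-\varphi_k\|_{L^2((s,T')\times\Gamma')},\qquad 0<s<T'.
\]
As in the proof of \cite[Theorem 1.4]{DML}, it follows that $\varphi_j$ converges in $L^2(0,s;H^1(\mathcal O))$, for every $s<T'$, to a backward solution $\varphi_\infty$ with homogeneous Neumann conditions. Both traces of $\varphi-\varphi_\infty$ vanish on $\Gamma'$, so $\varphi=\varphi_\infty$ by (F5). Hence $\psi=\partial_\nu\varphi=0$ on $(0,T')\times\Gamma$.

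The extension of $\psi$ by zero now solves the wave equation in $(0,T')\times\R^d$. By (F4), it vanishes on $\{|t-T'/2|+|x-x_1|<T'/2\}$ for every $x_1\notin\overline\Omega$. These sets cover $\{T'/2\}\times\overline\Omega$. Thus $\psi=0$, which is a contradiction. \qed

\end{document}
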